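\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\cX{\mathcal{X}}
\def\cF{\mathcal{F}}
\def\cR{\mathcal{R}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}

\begin{document}

\title{\Large\bf A PIECEWISE CONVEXIFICATION METHOD WITH THE OPTIMAL NUMBER OF CONVEX SUBPROBLEMS FOR NON-CONVEX MULTI-OBJECTIVE OPTIMIZATION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
The piecewise convexification algorithm of Zhu, Tang and Yang finds $\eps$-efficient solutions of a non-convex problem with $p$ objectives on a box in $\R^m$. It solves at least of the order of $\eps^{-m}$ convex subproblems. Under the same assumptions, we show that $O(\eps^{-d/2})$ subproblems suffice, where $d=\min\{m,r+p-1\}$ and $r$ is the number of variables that need convexification. The output consists of $\eps$-efficient solutions that cover the whole Pareto front, and it yields computable inner and outer approximations of every approximate efficient set. We determine the worst-case number of subproblems as a function of $\eps$, the Lipschitz constant and all $\alpha$BB parameters, up to a factor that depends only on $r$ and $p$. No upper bound on the Hessians is used, and the matching lower bound holds for randomized algorithms. We also answer a question of the same authors by showing that their piecewise efficient set can be empty.

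\section{Introduction}

A non-convex multi-objective optimization problem may have locally efficient solutions whose values are far from its Pareto front. Global guarantees are usually obtained by dividing the feasible box and replacing the objectives on each piece by convex underestimators, such as those of the $\alpha$BB method \cite{ADFN,AMF}. The main cost of such a method is the number of convex subproblems it solves.

Branch-and-bound methods of this type are given in \cite{NE,EKMS}, and their quality measures are compared in \cite{W}. Sharp rates are known in two neighbouring settings. For Lipschitz objectives, a worst-case optimal method covers the feasible set by small balls \cite{Z}, which takes of the order of $\eps^{-m}$ evaluations. For convex objectives, $O(\eps^{-(p-1)/2})$ iterations of a polyhedral approximation method suffice \cite{KT,AUU}. Using the convex rate on each $\alpha$BB box of width $\sqrt\eps$ leads to the order $\eps^{-m/2-(p-1)/4}$. Piecewise linear interpolation gives the order $\eps^{-m/2}$, but its constant depends on an upper bound for the Hessians, whereas convexification needs only a lower bound. The recent complexity results for smooth multi-objective problems \cite{S} and for weakly convex scalar problems \cite{LP} concern stationary points. We know of no earlier determination of the global complexity of the multi-objective problems to which $\alpha$BB applies.

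The closest work is that of Zhu, Tang and Yang \cite{ZTY}. They place the approximate efficient set between two solution sets of a piecewise convexified problem \cite[Theorems 3.9 and 3.11]{ZTY}, and note that these two sets cannot be computed. They then give a finite algorithm and prove one inclusion for it: every output point is $\eps$-efficient \cite[Theorem 4.2]{ZTY}. This algorithm needs boxes of width $O(\eps)$.

In this paper we obtain both kinds of conclusion from a finite algorithm of optimal cost. Scale the box to $[0,1]^m$. Let $L$ be a Lipschitz constant of the objectives, and let $\alpha_1,\dots,\alpha_r$ be the nonzero $\alpha$BB parameters of the variables. Sort the numbers $\alpha_1,\dots,\alpha_r$ together with $p-1$ copies of $L$ as $\sigma_1\ge\dots\ge\sigma_{r+p-1}$, and put
\begin{equation}\label{eq:Pi}
d=\min\{m,r+p-1\},\qquad \Pi(\eps)=\prod_{i=1}^{d}\Bigl(1+\sqrt{\sigma_i/\eps}\Bigr).
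\end{equation}
Theorem \ref{thm:upper} shows that $O(\Pi(\eps))$ convex subproblems suffice. Theorem \ref{thm:lower} shows that $\Omega(\Pi(\eps))$ are necessary when $\eps\le L^2/\sigma_1$. The constants depend only on $r$ and $p$. In the setting of \cite{ZTY} all variables share one parameter $\bar\alpha$, and for $\eps\le\bar\alpha\le L$ the optimal order is
\[
(\bar\alpha/\eps)^{m/2}\,(L/\bar\alpha)^{\min\{p-1,m\}/2}.
\]
The first factor is already needed to find one $\eps$-efficient point. The additional cost of the whole front is therefore a factor independent of $\eps$.

Several of our tools are borrowed. Projecting a net of mesh $\sqrt\eps$ onto a convex set is due to Dudley \cite{D} and Bronshtein and Ivanov \cite{BI}. Its combination with an affine normalization underlies the kernels of \cite{AHV}, and our normalization follows Betke and Henk \cite{BH}. Convex combinations of weighted sum solutions appear in \cite{DY}. Dividing only the non-convex variables goes back at least to Vavasis \cite{V}, and lower bounds from hidden bumps are classical \cite{NY}. The main new step is Theorem \ref{thm:fine}. It approximates first in the objective space and then in the decision space, and this produces the product of the $d$ largest scales in \eqref{eq:Pi}.

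Section 2 fixes the problem class and the form of the output. Section 3 constructs finite solution sets on one box. Section 4 states the algorithm and bounds its cost. Section 5 gives the instances that prove optimality and the counterexample asked for in \cite{ZTY}.

\section{Preliminaries}

We write $[p]=\{1,\dots,p\}$, $e=(1,\dots,1)\in\R^p$ and $\Delta=\{\lambda\in\R^p_+:\sum_j\lambda_j=1\}$. For $y,y'\in\R^p$, the relations $y\leqq y'$ and $y\prec y'$ are the componentwise weak and strict inequalities, and $y\preceq y'$ means that $y\leqq y'$ and $y\ne y'$. For a continuous function $\varphi$ on a compact set $K$, let $\osc_K\varphi=\max_K\varphi-\min_K\varphi$.

\subsection{Basic Definitions and Properties}

Let $p\ge2$. After an affine change of variables, a box-constrained problem has the form
\[
\text{(MOP)}\qquad \min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in X=[0,1]^m .
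\]
For $\delta\ge0$, its set of $\delta$-efficient solutions is
\[
\cX_E^\delta=\{x\in X:\ \text{no } u\in X \text{ satisfies } f(u)+\delta e\preceq f(x)\}.
\]
The set $\cX_{wE}^\delta$ of $\delta$-weakly efficient solutions is defined with $\prec$ in place of $\preceq$.

\begin{definition}
A finite set $\cR\subset X\times\R^p$ is an \emph{$\eps$-representation} of (MOP) if

(R1) $f(x)\leqq y$ for every $(x,y)\in\cR$;

(R2) for every $u\in X$ there is $(x,y)\in\cR$ with $y\leqq f(u)+\eps e$;

(R3) no two pairs $(x,y),(x',y')\in\cR$ satisfy $y'\preceq y$.
\end{definition}

A finite set with (R1) and (R2) becomes an $\eps$-representation when the pairs with a dominated second component are deleted. Given $\cR$ and $\delta\in\R$, let $\widetilde\cX$ be the set of first components of $\cR$, and put
\[
U=\bigcup_{(x,y)\in\cR}(y+\R^p_+),\qquad
\widehat\cX_E^\delta=\{u\in X:\ \text{no }(x,y)\in\cR\text{ satisfies } y+\delta e\preceq f(u)\}.
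\]
Define $\widehat\cX_{wE}^\delta$ in the same way with $\prec$. Membership of a point in $\widehat\cX_E^\delta$ or $\widehat\cX_{wE}^\delta$ is decided by one evaluation of $f$ and finitely many comparisons.

\begin{proposition}\label{prop:rep}
Every $\eps$-representation has the following properties.

(i) $\emptyset\ne\widetilde\cX\subseteq\cX_E^\eps$, and for each $u\in X$ some $x\in\widetilde\cX$ satisfies $f(x)\leqq f(u)+\eps e$.

(ii) $U\subseteq f(X)+\R^p_+\subseteq U-\eps e$.

(iii) $\widehat\cX_E^{\delta-\eps}\subseteq\cX_E^\delta\subseteq\widehat\cX_E^{\delta}$ and $\widehat\cX_{wE}^{\delta-\eps}\subseteq\cX_{wE}^\delta\subseteq\widehat\cX_{wE}^{\delta}$ for all $\delta\ge0$.
\end{proposition}

\begin{proof}
Suppose that $(x,y)\in\cR$ and $f(u)+\eps e\preceq f(x)$. By (R2) and (R1), some $(x',y')\in\cR$ has $y'\preceq y$, contrary to (R3). The rest of (i), and (ii), follow directly from (R1) and (R2).

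If $f(v)+\delta e\preceq f(u)$, then (R2) applied to $v$ gives a pair with $y+(\delta-\eps)e\preceq f(u)$. If a pair satisfies $y+\delta e\preceq f(u)$, then (R1) gives $f(x)+\delta e\preceq f(u)$. Both implications also hold with $\prec$, which proves (iii).
\end{proof}

\subsection{The $\alpha$BB Method and Convex Subproblems}

For $\alpha\in\R^m_+$ let $q(x)=\frac12\sum_i\alpha_ix_i^2$. For $L>0$, let $\cF(\alpha,L)$ be the class of continuously differentiable maps $f$ such that
\[
f_j+q\text{ is convex on }X\quad\text{and}\quad\|\nabla f_j(x)\|_1\le L\qquad(j\in[p],\ x\in X).
\]
Every twice continuously differentiable $f$ lies in such a class: take all $\alpha_i$ equal to a number $\bar\alpha\ge0$ such that no Hessian has an eigenvalue below $-\bar\alpha$ on $X$. The algorithm of \cite{ZTY} also requires bounds of these two kinds.

Let $r$ be the number of positive $\alpha_i$. We define $\sigma_i$, $d$ and $\Pi(\eps)$ as in \eqref{eq:Pi}, and set $\sigma_i=0$ for $i>r+p-1$.

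The $\alpha$BB relaxation of $f_j$ on a box $[a,b]\subseteq X$ with centre $c$ is
\[
f_j(x)+\frac12\sum_{i=1}^m\alpha_i(a_i-x_i)(b_i-x_i)=f_j(x)+q(x-c)-q\Bigl(\frac{b-a}2\Bigr).
\]
Up to constants, the weighted sums of these relaxations are therefore the convex functions
\[
F_{\lambda,c}(x)=\lambda\cdot f(x)+q(x-c),\qquad\lambda\in\Delta,\ c\in X.
\]

\begin{definition}\label{def:sub}
A \emph{convex subproblem} is a problem $\min_{x\in X}\Phi(x,f(x))$, where $\Phi:X\times\R^p\to\R\cup\{+\infty\}$ is such that $x\mapsto\Phi(x,f(x))$ is convex and lower semicontinuous for every $f\in\cF(\alpha,L)$. Its answer is a minimizer together with the value and the derivatives of $f$ there, or the statement that the problem is infeasible.
\end{definition}

This covers weighted sum, Chebyshev and constraint scalarizations of the relaxations on any sub-box. It also covers evaluation at a point. An algorithm knows $\alpha$ and $L$, and may choose each subproblem in the light of earlier answers. Our upper bounds allow any choice of minimizer, and also inexact solutions. Our lower bound holds when the exact minimizer of least Euclidean norm is returned.

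\subsection{Interval Division}\label{sec:div}

Divide the $i$th edge of $X$ into $n_i$ equal parts, and map one of the resulting boxes onto $[0,1]^m$. The restriction of $f\in\cF(\alpha,L)$ to this box becomes a member of $\cF\bigl((\alpha_i/n_i^2)_i,L\bigr)$. If sets with (R1) and (R2) are found for all boxes, their union has (R1) and (R2) for $X$.

For comparison, the algorithm of \cite{ZTY} solves one subproblem on each box $Y$ of a subdivision. By its condition (4.3), the width of $Y$ is at most
\[
\min_{j\in[p]}\Biggl(\sqrt{\frac{2\eps}{\widetilde\alpha}+\frac{16(L_j^Y)^2}{\widetilde\alpha^2}}-\frac{4L_j^Y}{\widetilde\alpha}\Biggr)\le\frac{\eps}{4\max_jL_j^Y},
\]
where $\widetilde\alpha>0$ and $L_j^Y$ bounds the partial derivatives of $f_j$ on $Y$. If $f$ is not constant, some partial derivative is bounded away from zero on an open set. All boxes meeting that set have width $O(\eps)$. That algorithm thus solves $\Omega(\eps^{-m})$ subproblems on every non-constant instance.

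\section{Piecewise Convexification with Finite Solution Sets}

In this section we work on a single box, scaled to $X$, and assume that $f\in\cF(\alpha,L)$. We first reduce the problem to approximating the minima of the functions $F_{\lambda,c}$, and then construct finite sets that do so.

\subsection{Interpolation of Subproblem Solutions}

\begin{definition}
Let $\eta>0$. A finite set $S\subset X$ is an \emph{$\eta$-kernel} if $\min_SF_{\lambda,c}\le\min_XF_{\lambda,c}+\eta$ for all $\lambda\in\Delta$ and $c\in X$.
\end{definition}

For a probability vector $\tau$ on $S$, put
\[
x_\tau=\sum_{z\in S}\tau_zz,\qquad y_\tau=\sum_{z\in S}\tau_z\bigl(f(z)+q(z-x_\tau)e\bigr).
\]
Let $M=\lceil(p+1)(L+\sum_i\alpha_i)/\eta\rceil$. Let $\cR(S,\eta)$ consist of the pairs $(x_\tau,y_\tau)$ for which $\tau$ has at most $p+1$ nonzero entries, all of them multiples of $1/M$. This set has at most $(|S|(M+1))^{p+1}$ elements. It is computed from the values of $f$ on $S$ alone.

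\begin{theorem}\label{thm:interp}
If $S$ is an $\eta$-kernel, then $\cR(S,\eta)$ satisfies (R1) and (R2) with $\eps=2\eta$.
\end{theorem}

\begin{proof}
Jensen's inequality for the convex function $f_j+q(\cdot-x_\tau)$ gives (R1).

Fix $u\in X$ and put $v_z=f(z)+q(z-u)e$. The kernel property with $c=u$ gives
\[
\min_{z\in S}\lambda\cdot v_z\le F_{\lambda,u}(u)+\eta=\lambda\cdot(f(u)+\eta e)\qquad(\lambda\in\Delta).
\]
By the separation theorem, $f(u)+\eta e\in\operatorname{conv}\{v_z:z\in S\}+\R^p_+$. By Carath\'eodory's theorem, some probability vector $\tau'$ with at most $p+1$ nonzero entries satisfies $\sum_z\tau'_zv_z\leqq f(u)+\eta e$.

Round the entries of $\tau'$ up or down to multiples of $1/M$, keeping their sum equal to one, and call the result $\tau$. Each coordinate of $v_z$ varies with $z$ by at most $L+\sum_i\alpha_i$. Hence $\sum_z\tau_zv_z\leqq f(u)+2\eta e$. Since $q$ is a quadratic form, $y_\tau=\sum_z\tau_zv_z-q(x_\tau-u)e$, and (R2) follows.
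\end{proof}

\subsection{A Kernel from One Weight Vector}

The next lemma is a proximal form of the construction in \cite{D,BI}.

\begin{lemma}\label{lem:prox}
Let $G$ be continuous on a compact set $K\subseteq X$, let $T:\R^m\to\R^m$ be affine with $T(K)\subseteq[-1,1]^m$, and let $\beta,\eta>0$. Divide $[-2,2]^m$ into $\lceil2\sqrt{m\beta/\eta}\,\rceil^m$ equal cubes. For each centre $\zeta$, let $z_\zeta\in K$ solve
\begin{equation}\label{eq:prox}
\min_{z\in K}\ G(z)+\frac\beta2\|Tz-\zeta\|_2^2
\end{equation}
with error at most $\eta/2$ in the objective value. Then for all $x\in K$ and $\omega\in[-\beta,\beta]^m$, some centre $\zeta$ satisfies
\[
G(z_\zeta)-G(x)-\omega\cdot(Tz_\zeta-Tx)\le\eta .
\]
\end{lemma}

\begin{proof}
The point $\zeta^*=Tx+\omega/\beta$ lies in $[-2,2]^m$, so some centre has $\|\zeta-\zeta^*\|_2^2\le\eta/\beta$. Put $s=Tz_\zeta-Tx$. Comparing $z_\zeta$ with $x$ in \eqref{eq:prox} gives
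\[
G(z_\zeta)-G(x)-\omega\cdot s\le\frac\eta2+\beta s\cdot(\zeta-\zeta^*)-\frac\beta2\|s\|_2^2\le\frac\eta2+\frac\beta2\|\zeta-\zeta^*\|_2^2\le\eta.\qedhere
\]
\end{proof}

One function $G$ can serve many weights at once. Indeed, if $Q=G-F$ is convex and differentiable, then
\begin{equation}\label{eq:dom}
F(z)-F(x)\le G(z)-G(x)-\nabla Q(x)\cdot(z-x).
\end{equation}

\begin{theorem}\label{thm:one}
In Lemma \ref{lem:prox} take $K=X$, $T$ the identity, $G=\sum_j(f_j+q)$ and $\beta=p(L+\max_i\alpha_i)$. Then the points $z_\zeta$ form an $\eta$-kernel.
\end{theorem}

\begin{proof}
Let $x$ minimize $F=F_{\lambda,c}$ on $X$. The function
\[
Q=G-F=\sum_j(1-\lambda_j)(f_j+q)+\bigl(q-q(\cdot-c)\bigr)
\]
is convex, because its last term is affine. Moreover $|\partial_iQ|\le(p-1)(L+\alpha_i)+\alpha_i\le\beta$. Apply Lemma \ref{lem:prox} with $\omega=\nabla Q(x)$ and use \eqref{eq:dom}.
\end{proof}

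\begin{remark}
Theorems \ref{thm:interp} and \ref{thm:one} give an $\eps$-representation from
\[
\Bigl\lceil\sqrt{8mp(L+\max\nolimits_i\alpha_i)/\eps}\,\Bigr\rceil^m
\]
independent subproblems. As in \cite{ZTY}, each of them minimizes one fixed weighted sum of the objectives plus a separable quadratic over a box. This already halves the exponent of $\eps$. The bound $\Pi(\eps)$ can be much smaller when $p\le m$, and it needs the two further steps below.
\end{remark}

\subsection{A Coarse Kernel in the Objective Space}\label{sec:coarse}

For the rest of this section, fix $A>0$ with $\sum_i\alpha_i\le A$, and put
\[
V=L+A,\qquad g_j=f_j+q-f_j(0),\qquad n=\bigl\lceil\sqrt{V/A}\,\bigr\rceil,\qquad\kappa=162p.
\]
Each $g_j$ is convex. On $X$ we have $\|\nabla g_j\|_1\le V$, and hence $\osc_Xg_j\le V$ and $|g_j|\le V$. The difference $F_{\lambda,c}-\lambda\cdot g$ is affine, and its oscillation on $X$ is at most $A$.

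Let $\Theta=\{k\in[n]^p:\max_jk_j=n\}$, so that $|\Theta|\le pn^{p-1}$. For $k\in\Theta$ define
\[
H_k(x)=V\log\sum_{j=1}^pk_j^2\exp\frac{g_j(x)}V,\qquad
\pi_j^k(x)=\frac{k_j^2\exp(g_j(x)/V)}{\sum_lk_l^2\exp(g_l(x)/V)} .
\]
The function $H_k$ is convex, and $\|\nabla H_k\|_1\le V$. For $x,y\in X$ and $\lambda\in\Delta$, concavity of the logarithm gives
\begin{equation}\label{eq:gibbs}
\begin{split}
H_k(y)-H_k(x)&=V\log\sum_j\pi^k_j(x)\exp\frac{g_j(y)-g_j(x)}V\\
&\ge\lambda\cdot(g(y)-g(x))-V\sum_j\lambda_j\log\frac{\lambda_j}{\pi_j^k(x)},
\end{split}
\end{equation}
where terms with $\lambda_j=0$ are zero. The squares $k_j^2$ are the usual way to discretize a simplex with respect to the relative entropy in the last sum.

\begin{lemma}\label{lem:net}
For all $\lambda\in\Delta$ and $x\in X$ there is $k\in\Theta$ such that, for all $y\in X$ and $j\in[p]$,

(i) $\lambda\cdot(g(y)-g(x))\le H_k(y)-H_k(x)+27pA$;

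(ii) $\lambda_j\le\kappa\pi_j^k(y)$ and $\pi_j^k(y)\le\kappa(\lambda_j+A/V)$.
\end{lemma}

\begin{proof}
Put $E_j=\exp(g_j(x)/V)\in[1/3,3]$. Let $t_j$ be proportional to $\sqrt{\lambda_j/E_j}$, with $\max_jt_j=n$. Then $\lambda_j=t_j^2E_j/Z_0$, where $Z_0=\sum_jt_j^2E_j$. Take $k_j=\max\{1,\lceil t_j\rceil\}$, so that $k\in\Theta$ and $0\le k_j-t_j\le1$. Put $Z=\sum_jk_j^2E_j$. The number $Z_0$ and the denominator of every $\pi^k_j(y)$ lie in $[n^2/3,3pn^2]$.

Using $\log s\le s-1$, we obtain
\begin{align*}
\sum_j\lambda_j\log\frac{\lambda_j}{\pi^k_j(x)}
&=\log\frac Z{Z_0}+2\sum_j\lambda_j\log\frac{t_j}{k_j}
\le\frac1{Z_0}\sum_jE_j\Bigl(k_j^2-3t_j^2+\frac{2t_j^3}{k_j}\Bigr)\\
&=\frac1{Z_0}\sum_jE_j(k_j-t_j)^2\,\frac{k_j+2t_j}{k_j}\le\frac{27p}{n^2}\le\frac{27pA}V .
\end{align*}
With \eqref{eq:gibbs}, this proves (i). Part (ii) follows from
\[
\frac{t_j^2}{9pn^2}\le\lambda_j\le\frac{9t_j^2}{n^2},\qquad
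\frac{k_j^2}{9pn^2}\le\pi_j^k(y)\le\frac{9k_j^2}{n^2},\qquad t_j^2\le k_j^2\le2t_j^2+2.\qedhere
\]
\end{proof}

For each $k\in\Theta$, let $z_k\in X$ minimize $H_k$ on $X$ with error at most $A^2/V$. Define the convex \emph{cell}
\[
K_k=\{y\in X:H_k(y)\le H_k(z_k)+28pA\}.
\]
It contains the cube $z_k+(A/V)(X-z_k)$. In particular, it has nonempty interior and volume at least $(A/V)^m$.

\begin{proposition}\label{prop:coarse}
Let $x$ minimize $F=F_{\lambda,c}$ on $X$, and let $k$ be given by Lemma \ref{lem:net} for $\lambda$ and $x$. Then $x\in K_k$, and $F(y)\le F(x)+57pA$ for all $y\in K_k$. In particular, $\{z_k:k\in\Theta\}$ is a $57pA$-kernel.
\end{proposition}

\begin{proof}
Lemma \ref{lem:net}(i) and $\osc_X(F-\lambda\cdot g)\le A$ give
\[
0\le F(y)-F(x)\le H_k(y)-H_k(x)+28pA\qquad(y\in X).
\]
The choice $y=z_k$ shows that $x\in K_k$. For $y\in K_k$ we have $H_k(y)-H_k(x)\le28pA+A^2/V\le29pA$, which gives the stated bound. The last assertion holds because $z_k\in K_k$.
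\end{proof}

\subsection{Refinement in the Decision Space}

A cell may be long and thin, so we normalize it before applying Lemma \ref{lem:prox}. For $w\in\R^m$, we write $\osc_Kw$ for the oscillation of $x\mapsto w\cdot x$ on $K$.

\begin{lemma}\label{lem:frame}
Let $K\subset\R^m$ be compact and convex with nonempty interior. By solving $2m$ linear problems over $K$, each with error at most a quarter of the oscillation of its objective, one finds an affine map $T$ with the following properties.

(i) $T(K)\subseteq[-1,1]^m$.

(ii) For each $w\in\R^m$ there is $\omega\in\R^m$ with $\|\omega\|_\infty\le3^m\osc_Kw$ and $w\cdot(y-x)=\omega\cdot(Ty-Tx)$ for all $x,y$.
\end{lemma}

\begin{proof}
For $i=1,\dots,m$, choose $u_i\ne0$ orthogonal to the vectors $v_1,\dots,v_{i-1}$ found so far. Maximize and minimize $u_i\cdot x$ over $K$. The difference $v_i\in K-K$ of the two solutions satisfies $u_i\cdot v_i\ge\frac12\osc_Ku_i>0$. Scale $u_i$ so that $u_i\cdot v_i=\frac12$. Then $\osc_Ku_i\le1$. Let $z\in K$ be one of the computed points, and set $Tx=(u_i\cdot(x-z))_{i\in[m]}$. This gives (i).

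The matrix $(u_i\cdot v_l)$ vanishes for $l<i$, has diagonal entries $\frac12$, and has all entries in $[-1,1]$. So the $u_i$ form a basis, and we can write $w=\sum_i\omega_iu_i$. Taking the inner product with $v_l$ gives
\[
|\omega_l|\le2\Bigl(\osc_Kw+\sum_{i<l}|\omega_i|\Bigr).
\]
By induction, $\osc_Kw+\sum_{i\le l}|\omega_i|\le3^l\osc_Kw$. This gives (ii).
\end{proof}

In the next theorem, the parameter $\beta$ does not depend on $L$. The number of subproblems in each cell is therefore also independent of $L$.

\begin{theorem}\label{thm:fine}
For each $k\in\Theta$, apply Lemma \ref{lem:prox} to $K=K_k$, with $T$ from Lemma \ref{lem:frame} and
\begin{equation}\label{eq:G}
G=\kappa\,\pi^k(z_k)\cdot g,\qquad\beta=60\cdot3^mp\kappa^2A .
\end{equation}
The points obtained from all cells together form an $\eta$-kernel.
\end{theorem}

\begin{proof}
Let $x$ minimize $F=F_{\lambda,c}$ on $X$, and choose $k$ by Lemma \ref{lem:net}. Write $K,H,z,\pi$ for $K_k,H_k,z_k,\pi^k(z_k)$. By Proposition \ref{prop:coarse}, $x\in K$ and $\osc_KF\le57pA$.

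We first bound $\osc_KG$. Let $y\in K$, and put $s=(g(y)-g(z))/V\in[-1,1]^p$ and $t=A/V\in(0,1)$. Inequality \eqref{eq:gibbs} at the point $z$ with the weight $\pi$ gives $V\pi\cdot s\le H(y)-H(z)\le28pA$. For a lower bound we use the accuracy of $z$, the convexity of $g$, the identity in \eqref{eq:gibbs}, and $\exp u\le1+u+u^2$ for $|u|\le1$:
\[
-\frac{A^2}V\le H(z+t(y-z))-H(z)\le V\log\sum_j\pi_j\exp(ts_j)\le V(t\,\pi\cdot s+t^2).
\]
Thus $V\pi\cdot s\ge-2A$. The two bounds, which hold in every cell, give
\begin{equation}\label{eq:oscG}
\osc_KG\le30p\kappa A .
\end{equation}

Next, $Q=G-F$ equals $(\kappa\pi-\lambda)\cdot g$ plus an affine function. By Lemma \ref{lem:net}(ii),
\[
0\le\kappa\pi_j-\lambda_j\le\kappa^2(\lambda_j+A/V).
\]
In particular, $Q$ is convex. For a differentiable function $\varphi$, let
\[
D_\varphi(y)=\varphi(y)-\varphi(x)-\nabla\varphi(x)\cdot(y-x).
\]
Then $0\le D_{g_j}\le2V$ on $X$. Since $x$ minimizes $F$, we have $\nabla F(x)\cdot(y-x)\ge0$. So for $y\in K$,
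\[
\sum_j\lambda_jD_{g_j}(y)=D_F(y)\le F(y)-F(x)\le57pA .
\]
It follows that $0\le D_Q\le\kappa^2(57pA+2pA)=59p\kappa^2A$ on $K$.

Put $w=\nabla Q(x)$. The function $y\mapsto w\cdot y$ differs from $G-F-D_Q$ by a constant. Hence
\[
\osc_Kw\le30p\kappa A+57pA+59p\kappa^2A\le60p\kappa^2A .
\]
The vector $\omega$ of Lemma \ref{lem:frame}(ii) therefore lies in $[-\beta,\beta]^m$. By Lemma \ref{lem:prox} and \eqref{eq:dom}, some computed point $z_\zeta$ satisfies $F(z_\zeta)\le F(x)+\eta$.
\end{proof}

\section{Algorithm and Convergence}

Algorithm \ref{alg} combines the constructions of Section 3. It divides $X$ until the parameters of each rescaled box sum to at most $A$, and computes a coarse kernel on each box. If $\sigma_{m+1}\le\eps$, it takes $A$ of the order of $\eps$, and the coarse kernel is accurate enough. Otherwise it takes $A=\sigma_{m+1}$ and refines every cell.

\begin{algorithm}[ht]
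\caption{Two-level piecewise convexification for (MOP)}\label{alg}
\begin{algorithmic}[1]
\Require $\alpha$, $L$, $f\in\cF(\alpha,L)$ and $\eps>0$.
\State Set $\eta=\eps/2$ and $\cR=\emptyset$.
\State Set $A=\eta/(57p)$ if $\sigma_{m+1}\le\eps$, and $A=\sigma_{m+1}$ otherwise.
\State Divide the $i$th edge of $X$ into $n_i=\max\{1,\lceil\sqrt{r\alpha_i/A}\,\rceil\}$ equal parts.
\For{each box of this subdivision, rescaled to $[0,1]^m$}
\State Compute the points $z_k$, $k\in\Theta$, of Section \ref{sec:coarse}. Let $S$ be their set.
\If{$\sigma_{m+1}>\eps$}
\For{each $k\in\Theta$}
\State Normalize $K_k$ by Lemma \ref{lem:frame}.
\State Solve the problems \eqref{eq:prox} with the data \eqref{eq:G}.
\State Add their solutions to $S$.
\EndFor
\EndIf
\State Add $\cR(S,\eta)$ to $\cR$, in the original coordinates.
\EndFor
\State Delete the pairs with a dominated second component, and return $\cR$.
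\end{algorithmic}
\end{algorithm}

Below, $C$ denotes constants that depend only on $r$ and $p$.

\begin{theorem}\label{thm:upper}
For every $f\in\cF(\alpha,L)$ and $\eps>0$, Algorithm \ref{alg} solves at most $C\,\Pi(\eps)$ convex subproblems and returns an $\eps$-representation. In particular, all conclusions of Proposition \ref{prop:rep} hold, including
\[
\emptyset\ne\widetilde\cX\subseteq\cX_E^\eps\qquad\text{and}\qquad\widehat\cX_E^{\delta-\eps}\subseteq\cX_E^\delta\subseteq\widehat\cX_E^\delta\quad(\delta\ge0).
\]
\end{theorem}

\begin{proof}
The choice of $n_i$ gives $\sum_i\alpha_i/n_i^2\le A$, so Section \ref{sec:coarse} applies to every rescaled box. The set $S$ is an $\eta$-kernel, by Proposition \ref{prop:coarse} if $\sigma_{m+1}\le\eps$ and by Theorem \ref{thm:fine} otherwise. Theorem \ref{thm:interp} and Section \ref{sec:div} show that the output is an $\eps$-representation. Every problem solved has the form of Definition \ref{def:sub}, because $f$ enters it only through convex nondecreasing functions of $g$.

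Let $N_0$ be the total number of cells in all boxes. Since $n_i\le1+\sqrt{r\alpha_i/A}$ and $n\le2+\sqrt{L/A}$,
\begin{equation}\label{eq:cells}
N_0\le pn^{p-1}\prod_{i=1}^mn_i\le C\prod_{i=1}^{r+p-1}\Bigl(1+\sqrt{\sigma_i/A}\Bigr).
\end{equation}

Suppose that $\sigma_{m+1}\le\eps$. We need one evaluation per box, to define $g$, and one subproblem per cell. Here $A=\eps/(114p)$. Factors with $i>d$ occur in \eqref{eq:cells} only if $d=m$, and each of them is then at most $C$. The total is thus at most $C\,\Pi(\eps)$.

Suppose now that $A=\sigma_{m+1}>\eps$. Then $d=m<r+p-1$, so $m$ is bounded in terms of $r$ and $p$. In \eqref{eq:cells}, each factor with $i>m$ is at most $2$, and each factor with $i\le m$ is at most $2\sqrt{\sigma_i/A}$. Each cell accounts for at most
\[
2+2m+\bigl\lceil2\sqrt{m\beta/\eta}\,\bigr\rceil^m\le C(A/\eps)^{m/2}
\]
subproblems. The total is at most $C(A/\eps)^{m/2}\prod_{i\le m}\sqrt{\sigma_i/A}\le C\,\Pi(\eps)$.
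\end{proof}

The bound changes little if the work of solving the subproblems is counted in evaluations.

\begin{corollary}\label{cor:first}
An $\eps$-representation can be computed from at most $Cm\,\Pi(\eps)\log(2+\sigma_1/\eps)$ evaluations of $f$ and its Jacobian.
\end{corollary}

\begin{proof}
We use the standard guarantee for the centre of gravity method \cite{NY}. Let $\varphi$ and $h$ be convex and differentiable on $X$, let $0<\rho,\delta\le1$, and let $K=\{x\in X:h(x)\le0\}$ have volume at least $\rho^m$. Then $O(m\log(2/(\rho\delta)))$ evaluations of $\varphi$, $h$ and their gradients yield a point $z\in K$ with $\varphi(z)\le\min_K\varphi+\delta\osc_K\varphi$.

In all our subproblems we may take $\rho=A/V$. It suffices to take $\delta=(A/V)^2$ for the points $z_k$, and $\delta=1/4$ in Lemma \ref{lem:frame}. The problems \eqref{eq:prox} occur only when $\eps<A\le\sigma_1$. By \eqref{eq:oscG} and \eqref{eq:G}, their objectives have oscillation at most $CA$, so $\delta=\eps/(CA)$ suffices. Finally, $V/A=1+L/A\le1+114p\sigma_1/\eps$.
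\end{proof}

\section{Worst-Case Instances and a Counterexample}

We first show that the bound in Theorem \ref{thm:upper} cannot be improved. Since an evaluation is a convex subproblem, this also shows that Corollary \ref{cor:first} is optimal up to the factor $Cm\log(2+\sigma_1/\eps)$. Part (ii) below is the classical scalar argument. We include it because it applies to the weaker task solved in \cite[Theorem 4.2]{ZTY}.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le L^2/\sigma_1$. Consider a randomized algorithm that solves at most $N$ convex subproblems. There is $c>0$, depending only on $r$ and $p$, with the following properties.

(i) If, for each smooth $f\in\cF(\alpha,L)$, the algorithm returns with probability at least $2/3$ a set $U$ such that $U\subseteq f(X)+\R^p_+\subseteq U-\eps e$, then $N\ge c\,\Pi(\eps)$.

(ii) If, for each such $f$, it returns a point of $\cX_{wE}^\eps$ with probability at least $2/3$, then $N+1\ge c\prod_{i=1}^m(1+\sqrt{\alpha_i/\eps})$.
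\end{theorem}

\begin{proof}
(i) Order the variables so that $\alpha_1\ge\dots\ge\alpha_m$. The numbers $\sigma_1,\dots,\sigma_d$ consist of $\alpha_1,\dots,\alpha_s$ and $\ell=d-s\le p-1$ copies of $L$. Put $\gamma_i=\alpha_i$ for $i\le s$ and $\gamma_i=L$ for $s<i\le d$.

\emph{The base instance.} Write $x'=(x_{s+1},\dots,x_d)$. Let $v_1,\dots,v_\ell$ be the unit vectors of $\R^\ell$, and let $v_j=0$ for $\ell<j\le p$. Define
\[
f_j^0(x)=\frac L{8d}\|x'-v_j\|_2^2 ,
\]
with $f^0=0$ if $\ell=0$. Then $\|\nabla f_j^0\|_1\le L/4$. The Hessian of $f_j^0+q$ is diagonal and nonnegative, and its $i$th entry is at least $\gamma_i/(4d)$ for $i\le d$. If $x\in X$ and $x_i\le1/d$ for all $i\le d$, then $x'=\sum_j\lambda_jv_j$ for some $\lambda\in\Delta$. Such a point minimizes $\lambda\cdot f^0$, so it is weakly efficient.

\emph{The perturbations.} Fix a smooth function $\psi:\R\to[0,1]$ with $\psi(0)=1$ and support in $[-1,1]$. Let $C_0\ge1$, depending only on $d$, bound the $\ell_1$-norm of the gradient and the spectral norm of the Hessian of $\prod_{i\in I}\psi(t_i)$ for all $I\subseteq[d]$. Put
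\[
h_i=8dC_0\sqrt{\eps/\gamma_i},\qquad I=\{i\le d:3dh_i\le1\}.
\]
For $i\in I$, place $\lfloor1/(3dh_i)\rfloor$ consecutive intervals of length $3h_i$ in $[0,1/d]$, starting at $0$. A choice $\nu$ of one interval for each $i\in I$ defines a point $x^\nu$, whose coordinates in $I$ are the midpoints and whose other coordinates are zero. The number of choices is
\[
J=\prod_{i=1}^d\max\Bigl\{1,\Bigl\lfloor\frac{\sqrt{\gamma_i/\eps}}{24d^2C_0}\Bigr\rfloor\Bigr\}\ge(96d^2C_0)^{-d}\,\Pi(\eps).
\]
Set
\[
\varphi_\nu(x)=\prod_{i\in I}\psi\Bigl(\frac{x_i-x_i^\nu}{h_i}\Bigr),\qquad f^\nu=f^0-2\eps\varphi_\nu e .
\]
The function $\varphi_\nu$ vanishes outside $B_\nu=\{x:|x_i-x_i^\nu|\le h_i\text{ for all }i\in I\}$. These closed sets are pairwise disjoint.

As a quadratic form, the Hessian of $2\eps\varphi_\nu$ is at most the diagonal matrix with entries $2\eps C_0/h_i^2\le\gamma_i/(4d)$ for $i\in I$ and zero otherwise. Its gradient has $\ell_1$-norm at most $\sqrt{\eps\sigma_1}/(4d)\le L/4$. Therefore $f^\nu\in\cF(\alpha,L)$. Since the supports are disjoint, $f^{\nu\mu}=f^0-2\eps(\varphi_\nu+\varphi_\mu)e$ also lies in $\cF(\alpha,L)$ for $\nu\ne\mu$.

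No set $U$ is correct for both $f^0$ and $f^\nu$. Correctness for $f^\nu$ gives $f^0(x^\nu)-\eps e\in U$. Correctness for $f^0$ would then give a point $u$ with $f^0(u)\leqq f^0(x^\nu)-\eps e$, although $x^\nu$ is weakly efficient for $f^0$.

\emph{A subproblem distinguishes at most one $f^\nu$ from $f^0$.} Fix $\Phi$. Suppose first that the subproblem is feasible for $f^0$, and let $z$ be its minimizer of least norm. For all but at most one $\nu$ we have $z\notin B_\nu$, and then $f^\nu=f^0$ near $z$. So $z$ is a local minimizer for $f^\nu$, and by convexity a global one. The two convex sets of minimizers agree near $z$, so $z$ is also the minimizer of least norm for $f^\nu$. The two answers coincide.

Suppose next that the subproblem is infeasible for $f^0$, but feasible for $f^\nu$ at $x$ and for $f^\mu$ at $y$, where $\nu\ne\mu$. Then $x\in B_\nu$ and $y\in B_\mu$. Both points are feasible for $f^{\nu\mu}$, and so is the segment between them. This segment is connected, so it has a point outside $B_\nu\cup B_\mu$. That point is feasible for $f^0$, a contradiction.

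\emph{Conclusion.} Fix the random choices of the algorithm. By the last step, its run on $f^\nu$ is identical to its run on $f^0$ for all but at most $N$ indices $\nu$. Averaging gives an index $\nu$ for which the two runs differ with probability at most $N/J$. Identical runs cannot both succeed. Thus $4/3\le1+N/J$, that is, $N\ge J/3$.

(ii) The case $r=0$ is trivial. Otherwise repeat the construction with $r$ in place of $d$, and with $s=r$ and $f^0=0$. Every $\eps$-weakly efficient point of $f^\nu$ lies in $B_\nu$. For fixed random choices, the algorithm therefore succeeds on at most $N+1$ of the $J$ instances. Hence $N+1\ge2J/3$.
\end{proof}

\begin{remark}
In \cite{ZTY} the parameters are recomputed on each box $Y$ as $\alpha_j^Y=\max\{0,-\min_Y\lambda_{\min}(\nabla^2f_j)\}$. When all $\alpha_i$ equal $\bar\alpha>0$, Theorem \ref{thm:lower} remains true if a step may compute these numbers exactly and then minimize a weighted sum of the resulting relaxations on $Y$.

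To see this, add $\sum_{i\in I}\chi_i(x_i)$ to every objective of every instance. Choose $\chi_i$ smooth and supported within distance $h_i/4$ of the multiples of $3h_i$, such that $\partial_i^2f_j^0+\chi_i''\ge-\bar\alpha$, with equality at these multiples. Shrinking the supports makes the $C^1$-norms of the $\chi_i$ arbitrarily small. The instances then stay in the class, and the arguments about correct outputs remain valid. A box that meets two of the sets $B_\nu$ contains a point at which some $x_i$, $i\in I$, is a multiple of $3h_i$. On such a box $\alpha_j^Y=\bar\alpha$ for all instances, and the step is a convex subproblem. On any other box, all but at most one of the $f^\nu$ agree with $f^0$.
\end{remark}

Finally, we consider a set defined in \cite[Section 3.1]{ZTY}. Starting from a box, bisect every box along a longest edge, and do this $t$ times. Take the union of the efficient sets of the $2^t$ relaxations with parameters $\alpha_j^Y$. The points of this union that are not dominated within it, with respect to $f$, form the set $\cX_{E_{ap}}(t)$. Whether this set is always nonempty is left open in \cite{ZTY}, and nonemptiness is assumed there. It can fail for any given $t\ge0$.

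\begin{example}
Write $x=(u,w)$ and take the box $X_t=[0,4\cdot2^{\lceil t/2\rceil}]\times[1-4\cdot2^{\lfloor t/2\rfloor},1]$. After $t$ rounds of bisection it consists of squares of side $4$. One of them is $Y=[0,4]\times[-3,1]$, with centre $c=(2,-1)$. Let $h(w)=a-(w-1)^2$, with $a$ so large that $h\ge1$ on $X_t$. Let $P=b\bigl(\max\{u-1,0\}^3+\max\{-w,0\}^3\bigr)$ with $b>0$. Define
\[
g=\Bigl((1-u)^2,\ \frac{u^2}{h(w)},\ w^2\Bigr)+Pe,\qquad f=g-2\|x-c\|_2^2\,e .
\]
These maps are twice continuously differentiable near $X_t$, and a cut-off extends them to $\R^2$. Each $g_j$ is convex on $X_t$; for $g_2$ this holds because $h$ is positive and concave. Each $g_j$ has a singular Hessian at $(0,1)$. Hence $\alpha_j^Y=4$, and the relaxation of $f$ on $Y$ is $g$ up to a constant.

With respect to $g$, a point of $Y\setminus[0,1]^2$ is dominated by its projection onto $[0,1]^2$. Within $[0,1]^2$, the relation $g(u',w')\leqq g(u,w)$ forces $u'\ge u$ and $w'\le w$. The second component then forces $(u',w')=(u,w)$ if $u>0$, and $u'=0$ if $u=0$. The efficient set of the relaxation on $Y$ is therefore
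\[
E=\bigl((0,1]\times[0,1]\bigr)\cup\{(0,0)\}.
\]

On $[0,1]^2$ the partial derivatives of $g_j$ have absolute value at most $2$, so $\partial_uf_j\ge2$ and $\partial_wf_j\le-2$. Since $(0,1)\notin E$, we get $f(0,1)\prec f(x)$ for all $x\in E$. On every other square $P\ge27b$, so for large $b$ the same strict inequality holds there too. By continuity, each point of the union of the efficient sets is dominated by $(u,1)\in E$ for some small $u>0$. Thus $\cX_{E_{ap}}(t)=\emptyset$.
\end{example}

\section{Conclusions}

For $\eps\le L^2/\sigma_1$, approximating the Pareto front of a problem in $\cF(\alpha,L)$ takes $\Theta(\Pi(\eps))$ convex subproblems in the worst case. This lowers the order $\eps^{-m}$ of \cite{ZTY} to $\eps^{-\min\{m,r+p-1\}/2}$. The same computation yields $\eps$-efficient solutions that cover the front, and two-sided approximations of all approximate efficient sets.

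Our bounds count subproblems and evaluations. They do not count the arithmetic of the final interpolation, which needs no access to $f$. The constants are large, and we have made no numerical tests. The best dependence on $r$ and $p$ remains open, as does the exact number of first-order evaluations within the factor left by Corollary \ref{cor:first}.

\end{document}
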